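# Ranking Avalanches: the Privacy Cost of a Hidden Leader-Follower Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

LEASGD adds Gaussian noise to gradients, but it chooses who talks to whom by ranking the workers' raw losses. We ask whether this matters when losses, roles and messages stay secret and only the averages of the $m$ models are published. Fix the elastic coupling and the number $p\ge2$ of leaders per follower, and run polylogarithmically many rounds. We show that the worst-case noise multiplier needed for differential privacy is $\tilde\Theta(\sqrt m)$, against $\tilde\Theta(1/\sqrt m)$ for a trusted server. The lower bound uses convex losses in high dimension. Ranking by a public score still requires $\tilde\Theta(1)$, already in dimension one, because one worker can start an avalanche of role changes.

We then show that the ranking need not be made private. For smooth Lipschitz losses, nearby initial models and a small learning rate, it suffices to perturb each reported loss by the largest change of one step, times logarithmic factors. This restores the trusted-server guarantee with at most $3/2$ times the noise. In dimension one and at polylogarithmic horizons, this perturbation is necessary in the worst case, up to logarithmic factors.

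## 1 Introduction

Averaging is a basic source of privacy in distributed learning. When $m$ workers add independent noise and only the average is published, each needs $\sqrt m$ times less noise than it would need alone [2]. Several works carry such gains over to decentralized systems, using repeated gossip [3], correlated noise [4] or matrix factorization [5]. Koskela and Kulkarni [6] give conditions under which a fixed gossip matrix attains the centralized rate. They note that gradients evaluated at hidden states are not necessarily covered by their guarantee.

However, all these analyses assume a topology that does not depend on the data. The LEASGD algorithm of Cheng et al. [1] violates this assumption. It combines elastic averaging [7] with clipped noisy gradients [8], and it joins low-loss *leaders* to high-loss *followers*. Its privacy accounting charges only for the gradients.

Non-private steps around a private learner are known to leak [9]. Hu et al. [10] bound the leak of a one-time preprocessing step through its sensitivity. A ranking has low sensitivity, since changing one loss exchanges at most two roles. It is therefore natural to hope that a secret ranking is almost harmless. But the ranking is repeated, and it acts on hidden models that earlier rankings have influenced.

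We study this feedback for an outside observer who sees only the average models, and prove three results.

- **A small dither suffices** (Proposition 1). For smooth, possibly nonconvex losses, Lipschitz scores, nearby initial models and small steps, slightly perturbed reports give the trusted-server rate.
- **Too little dither fails** (Proposition 2). For some one-dimensional convex losses, one exchange of roles grows exponentially. The whole $\sqrt m$ gain is lost, up to logarithms, even if the score is public.
- **An exact ranking can cost a factor $m$** (Proposition 3). With at least two leaders per follower, high dimension and a suitable categorization interval, one worker can leak as much as if all workers had changed their data, up to logarithms.

To our knowledge, these are the first matching bounds, up to logarithms, for the privacy cost of a state-dependent gossip topology. Observers inside the network, which [3–6] treat, are outside our scope.

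## 2 Leader-Follower Algorithm and Privacy-preserving Scheme

### 2.1 Problem Setting

There are $m=(p+1)n$ workers. Worker $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and a $G$-Lipschitz *score* $h_i$. LEASGD uses $h_i=f_i$. A score is *public* if it is one fixed function shared by all workers. The initial models $w_0^i$ are public and, as in [1], need not coincide.

Two inputs are neighbors if they differ at one worker. This is the natural unit, because [1] clips a worker's whole gradient. The output is $(\bar w_1,\dots,\bar w_T)$, where $\bar w_t=\frac1m\sum_iw_t^i$. It is $(\varepsilon,\delta)$-DP if its laws $P,P'$ on any two neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

### 2.2 Decentralized Leader-Follower Topology

In rounds $t=0,k,2k,\dots$, worker $i$ reports
$$h_i(w_t^i)+s\,\zeta_t^i,\qquad \zeta_t^i\sim\mathcal N(0,1).$$
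The $n$ workers with the highest reports become followers, with ties broken by index. The others become leaders. We call $s$ the *dither*. In [1], $s=0$.

In every round, the leaders are assigned uniformly at random to the followers, $p$ to each. This gives $n$ stars, which are the subsystems analyzed in [1]. Let $\mathcal L_t$ be the Laplacian of this forest, and put
$$W_t=I-\alpha\mathcal L_t,\qquad 0<\alpha\le \tfrac1{p+1}.$$
The coupling $\alpha$ is the learning rate times the elastic factor. The matrix $W_t$ is doubly stochastic, satisfies $0\preceq W_t\preceq I$, and has diagonal and edge entries at least $\alpha$. Two given workers share a star with probability at most $1/n$.

### 2.3 Privacy-preserving Scheme

Let $g_t^i$ be $\nabla f_i(w_t^i)$ clipped to norm $C$. For $0\le t<T$, the update is
$$w_{t+1}^i=(W_tw_t)^i-\eta\,(g_t^i+\sigma C\xi_t^i),\qquad \xi_t^i\sim\mathcal N(0,I_d).\tag{1}$$
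All Gaussian variables are independent. Averaging over the workers gives
$$\bar w_{t+1}=\bar w_t-\eta\,(\bar g_t+\sigma C\bar\xi_t).\tag{2}$$

Fix $\delta\in(0,1/2)$. We say that the output has *privacy level* $\mu$ if it is
$$\bigl(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\ 2\delta\bigr)\text{-DP}.$$
Gaussian composition gives three reference levels (Supplement A):
$$\mu_{\rm server}=\frac{2}{\sigma}\sqrt{\frac Tm},\qquad \mu_{\rm public}=\frac{2\sqrt T}{\sigma},\qquad \mu_{\rm any}=\frac{2\sqrt{mT}}{\sigma}.\tag{3}$$
The first holds for a trusted server that runs (2) on a single shared model. The second holds for (1) with a public score. The third holds for (1) with any scores.

## 3 Analysis

All proofs are in the Supplementary Material.

**Privacy analysis.** Define
$$\Lambda=\Bigl\lceil\ln\frac{16m^2T}{\delta}\Bigr\rceil,\qquad K=\Bigl\lceil\frac\Lambda\alpha\Bigr\rceil,$$
$$\Gamma=\eta C\bigl(1+\sigma\sqrt d+\sigma\sqrt{2\Lambda}\bigr),\qquad H=(p+1)\alpha K^2\Gamma .$$
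With high probability, $\Gamma$ bounds the length of every noisy gradient step. For fixed $p$ and $\alpha$, we have $H=O(\Lambda^2\Gamma)$.

**Proposition 1 (Trusted-server privacy with a dither).** *Suppose that*
$$\max_i\|w_0^i-\bar w_0\|\le2\Gamma\qquad\text{and}\qquad \kappa:=76\Lambda LH/C\le1.\tag{4}$$
*If $s\ge225\,GH$, then for every $k$ the output has privacy level*
$$\mu=\frac{2+\kappa}{\sigma}\sqrt{\frac Tm}.$$
*The scores may also depend arbitrarily on the averages already published.*

The values of the scores need not be bounded, so the changed worker may fully control its own role. The dither only stops the change from spreading. In particular, ranking the raw private losses $f_i(\bar w_t)$ at the *published* model is the case $G=0$, and needs no dither.

**Avalanche analysis.** In the next two propositions, $p$ and $\alpha$ are fixed, $m$ is large, and $\eta,C>0$ are arbitrary. Implied constants depend only on $p$ and $\alpha$.

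Call two inputs *exposed* if a threshold test on one coordinate of $\bar w_T$ identifies each of them with error probability $O(1/\ln m)$. For large $m$, exposed neighbors rule out $(\varepsilon,\delta')$-DP for any fixed $\varepsilon$ and $\delta'<1$.

**Proposition 2 (Avalanche).** *Let $p\ge1$, $1\le k\le\ln^2m$ and $T=k\lceil3\ln m\rceil$. Suppose that*
$$0<\sigma\le(T\ln m)^{-2},\qquad 0\le s\le\eta C^2/\ln m .$$
*Then there are exposed neighbors with $d=1$, $h_i=f_i$, convex $C$-Lipschitz losses, $L=m^{-1/4}/\eta$, and initial models within $\eta C$ of each other. The same holds with a suitable public convex $C$-Lipschitz score in place of $h_i=f_i$.*

These inputs satisfy (4) whenever $\delta\ge m^{-O(1)}$. Take the trusted-server calibration $\sigma=3\sqrt{T/m}/\mu$ with $\mu$ fixed. A dither of $O(\eta C^2\ln^2m)$ then gives level $\mu$, while a dither of $\eta C^2/\ln m$ leaves the inputs exposed. This locates the critical dither within a factor $O(\ln^3m)$.

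**Proposition 3 (Cost of the exact ranking).** *Let $p\ge2$, $s=0$, $h_i=f_i$,*
$$k=\bigl\lfloor\log_{1+\sqrt p}(m/\ln m)\bigr\rfloor,\qquad T=k+2,\qquad 0<\sigma\le\sqrt m/\ln^6m .$$
*Let $d$ exceed a suitable polynomial in $m$ and $1/\sigma$, and put $M=\eta\sigma C\sqrt d$. Then there are exposed neighbors with convex $C$-Lipschitz losses, $L=3C/(M\ln^4m)$ and $\max_i\|w_0^i-\bar w_0\|\le M$. They differ only by a constant added to one worker's loss.*

These inputs also satisfy (4) for $\delta\ge m^{-O(1)}$. Their gradient functions are identical, so the whole leak comes from the ranking. At $\sigma=\sqrt m/\ln^6m$, charging only for the gradients would suggest privacy level $\tilde O(m^{-1/2})$. That accounting is therefore invalid for the full algorithm, even with secret communication.

**Convergence and privacy trade-off analysis.** The usual analysis of decentralized SGD [11] applies to any choice of pools. We record what it gives here.

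**Proposition 4 (Convergence).** *Let $F=\frac1m\sum_if_i$ and $F(\bar w_0)-\inf F\le\Delta$. Suppose that all losses are $C$-Lipschitz, $\eta L\le1$, and $\max_i\|w_0^i-\bar w_0\|\le2\Gamma$. Then, for any scores and dither,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar w_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2C^2d}{m}+\frac{6L^2\Gamma^2}{\alpha^2}.$$

For a target level $\mu$, start from a common model and choose
$$\sigma=\frac3\mu\sqrt{\frac Tm},\qquad \eta=\frac{m\mu}{3CT}\sqrt{\frac{2\Delta}{Ld}},\qquad s=225\,GH.$$
Let $T$ grow with $\alpha$ and the problem fixed. Then $H=\tilde O(T^{-1/2})$, so (4) eventually holds. The output has level $\mu$, and the bound becomes
$$\frac{6C\sqrt{2L\Delta d}}{m\mu}+\tilde O(1/T).$$
The leading term is $3/2$ times what the same calculation gives for the trusted server.

Here the dither tends to zero as $\tilde O(T^{-1/2})$. By comparison, privatizing the reports with the Gaussian mechanism requires scores of bounded range $B$ and noise of order $B\sqrt{T/k}/\mu$.

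## 4 Comparative Evaluation

**Noise comparison.** Table 1 combines (3) with Propositions 1–3. In the last two rows, the lower bound holds because linear losses make (2) exactly the trusted server's Gaussian mechanism.

| Quantity ranked | Required noise multiplier $\sigma$ |
|---|---|
| Private loss at the worker's own model (LEASGD) | $\tilde\Theta(\sqrt m)$ |
| Public score at the worker's own model | $\tilde\Theta(1)$ |
| Private loss at the published average | $\tilde\Theta(1/\sqrt m)$ |
| Private loss at the worker's own model, dither $225GH$ | $\tilde\Theta(1/\sqrt m)$ |

*Table 1: Noise needed for fixed privacy parameters, fixed $p\ge2$ and $\alpha$, and polylogarithmic $T\ge\ln^2m$. The worst case is over $k$, $d$ and inputs satisfying (4).*

The middle rows show that ranking by a public score at secret models can leak far more than ranking by secret losses at a public model.

**Limitations.** The dithered ranking resolves loss differences larger than $O(s\sqrt\Lambda)$, such as those caused by different data. It blurs the smaller differences caused by disagreement between models. The lower bounds use specially built losses, unequal initial models and large $m$. They do not match the factor $\sqrt T$ in (3) at long horizons. We also do not know whether the dither needs the term $\sigma\sqrt d$ in $\Gamma$.

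## Supplementary Material

For an array $z=(z^1,\dots,z^m)$ of vectors, write $\|z\|_1=\sum_i\|z^i\|$ and $\|z\|_\infty=\max_i\|z^i\|$. Let $\Pi$ subtract the mean. In both norms, $W_t$ has operator norm at most 1 and $\Pi$ has operator norm at most 2.

### A Two standard lemmas

The first lemma is a form of Gaussian composition [8, 12]. The second uses the second-moment method for gossip [13].

**Lemma 1.** *Let $Z_t$ be independent standard Gaussian vectors, independent of a seed $\omega$. Let $a_t,a_t'$ be functions of $(\omega,Y_0,\dots,Y_{t-1})$. Let $P$ and $P'$ be the laws of $(\omega,Y)$ under $Y_t=a_t+Z_t$ and $Y_t=a_t'+Z_t$, respectively. Suppose that $V=\sum_{t<T}\|a_t-a_t'\|^2\le\mu^2$ with $P$-probability at least $1-\delta$. Then every event $E$ satisfies*
$$P(E)\le e^{\mu^2/2+\mu\sqrt{2\ln(1/\delta)}}P'(E)+2\delta.$$

*Proof.* Under $P$, the log-likelihood ratio is $S+V/2$, where $S=\sum_t\langle a_t-a_t',Z_t\rangle$. We have $\mathbb Ee^{\lambda S-\lambda^2V/2}=1$ for every $\lambda$. Markov's inequality with $\lambda=\sqrt{2\ln(1/\delta)}/\mu$ gives
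$$P\bigl(S>\mu\sqrt{2\ln(1/\delta)},\ V\le\mu^2\bigr)\le\delta.$$
So the likelihood ratio exceeds the stated factor with probability at most $2\delta$. ∎

For a public score, take $Y_t=(W_tw_t-w_{t+1})/(\eta\sigma C)$, and put the randomness of the reports and forests into $\omega$. Given $\omega$ and the past of $Y$, the models are the same under both inputs, and only one gradient differs. This gives $\mu_{\rm public}$.

For general scores, take
$$Y_t=\frac{\sqrt m\,(\bar w_t-\bar w_{t+1})}{\eta\sigma C},\qquad a_t=\frac{\sqrt m\,\bar g_t}{\sigma C},\qquad Z_t=\sqrt m\,\bar\xi_t.\tag{5}$$
Add the arrays $\Pi\xi_t$ to $\omega$. They are independent of the means $\bar\xi_t$. The deviations $x_t=\Pi w_t$ obey
$$x_{t+1}=W_tx_t-\eta\Pi(g_t+\sigma C\xi_t),\tag{6}$$
so they are functions of $\omega$ and the past averages. The bound $\|\bar g_t-\bar g_t'\|\le2C$ gives $\mu_{\rm any}$. For the trusted server the bound is $2C/m$, which gives $\mu_{\rm server}$.

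**Lemma 2.** *Suppose each forest is uniform given the past and the current pools.*

*(a) For mean-zero $z\in\mathbb R^m$, the conditional expectation of $\|W_tz\|_2^2$ is at most $(1-\alpha)\|z\|_2^2$.*

*(b) With probability at least $1-\delta/4$, the following holds for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and all $t\le T$. If $z_{r+1}=W_rz_r+b_r$ for $r<t$, and $z_0$ and all $b_r$ have mean zero and norm at most $B$, then $\|z_t\|\le2KB$.*

*Proof.* (a) The conditional mean of $\mathcal L_t$ is $1/n$ times the Laplacian of the complete bipartite graph between the pools. That graph is connected, and its nonzero Laplacian eigenvalues are at least $n$. Now use $W_t^2\preceq W_t$.

(b) Let $Q=W_{r+K-1}\cdots W_r\Pi$. By (a), $\mathbb E\|Q\|_F^2\le me^{-\Lambda}$. Thus all such products satisfy $\|Q\|_F^2\le1/(4m)$, except with probability $4m^2Te^{-\Lambda}\le\delta/4$. Their absolute row and column sums are then at most $1/2$. So any $K$ consecutive rounds halve both norms on mean-zero arrays. Unrolling the recursion gives $\|z_t\|\le B\sum_{j\ge0}2^{-\lfloor j/K\rfloor}=2KB$. ∎

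### B Proof of Proposition 1

We construct a coupling in which disagreements do not multiply, in the spirit of path coupling [14]. Suppose the inputs differ at worker 1.

**The coupling.** Run (6) for both inputs, with the same sequence $\bar w_t$ and the same $\Pi\xi_t$. Primes mark the second run.

At each ranking, couple the two reports of each worker maximally, independently across workers. If the follower sets differ by $j$ exchanges, choose $j$ disjoint transpositions that carry one to the other. Until the next ranking, obtain each primed forest by applying these transpositions to the unprimed forest. Both forests are conditionally uniform.

Put all the coupling randomness into $\omega$. If $\bar g_t$ drives the averages, the unprimed run has the true law on the first input. If $\bar g_t'$ drives them, the primed run has the true law on the second. Lemma 1 therefore applies with (5), and we work under the first law.

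Let $e_t=x_t-x_t'$. Clipping is nonexpansive, so $\|e_t\|_1\le76\Lambda H$ implies
$$\|g_t-g_t'\|_1\le2C+L\|e_t\|_1\le(2+\kappa)C.\tag{7}$$
This gives $\|a_t-a_t'\|\le(2+\kappa)/(\sigma\sqrt m)$. It remains to show that $\|e_t\|_1\le76\Lambda H$ for all $t<T$, with probability at least $1-\delta$.

**Few reports differ.** Suppose the bound on $e_t$ holds at a ranking time. For $i\ne1$, the two reports differ with probability at most $G\|e_t^i\|/(s\sqrt{2\pi})$, and never if $G=0$. These probabilities sum to at most
$$\frac{76\Lambda}{225\sqrt{2\pi}}\le\frac{\Lambda}{e^2}.$$
By independence, at least $\Lambda$ of these reports differ with probability at most $(\Lambda/e^2)^\Lambda/\Lambda!\le e^{-\Lambda}$. Otherwise at most $\Lambda$ reports differ, counting worker 1. Changing one report causes at most one exchange, so $j\le\Lambda$.

Exclude these failures, the failure of Lemma 2(b) in either run, and the event that some $\|\xi_t^i\|>\sqrt d+\sqrt{2\Lambda}$. The total excluded probability is at most
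$$Te^{-\Lambda}+\delta/2+mTe^{-\Lambda}\le\delta.$$

**The models stay close.** By (6) and Lemma 2(b), $\|x_t'\|_\infty\le4K\Gamma$. Also $e_0=0$ and
$$e_{t+1}=W_te_t+(W_t-W_t')x_t'-\eta\Pi(g_t-g_t').$$
The two forests differ in at most $2(p+1)j$ edges. Each contributes at most $4\alpha\|x_t'\|_\infty$ to the 1-norm of the middle term. That norm is thus at most $32j(p+1)\alpha K\Gamma$.

Suppose the desired bound holds through time $t$. Then (7) and $j\le\Lambda$ hold through time $t$. Lemma 2(b) gives
$$\|e_{t+1}\|_1\le2K\bigl(32\Lambda(p+1)\alpha K\Gamma+6\eta C\bigr)\le64\Lambda H+12H\le76\Lambda H,$$
where we used $\alpha K\ge1$. This closes the induction. ∎

### C Proof of Proposition 2

We build two groups that balance each other as long as each meets only the other. A misplaced worker meets its own group and dislodges another member. The growth resembles rumor spreading [15].

**The inputs.** Measure lengths in units of $\eta C/4$ and losses in units of $\eta C^2/16$. Then $\eta=1$, $C=4$ and $s\le16/\ln m$. Put
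$$q=\frac1{T\ln m},\qquad b=m^{-1/4},\qquad \gamma=\frac{\alpha^2}{100}.$$

Split the workers into groups $U$ and $V$, each with a *home* pool of its own size. For $h_i=f_i$, the home of $U$ is the follower pool. For the public score, it is the leader pool. A worker outside its home pool is *away*. Let $D_U,D_V\in\{1,p\}$ be the degrees of workers at home, so that $|U|D_U=|V|D_V$.

Start $U$ at 1 and $V$ at 0, and write $y=w-w_0^i$ for the displacement of worker $i$. Define $\psi(0)=0$ and $\psi'(y)=\min\{b(y-q)_+,1\}$. The *plain* input is
$$f_i=\frac{\alpha^2}8-\alpha D_Uy+\psi(y)\quad(i\in U),\qquad f_i=\alpha D_Vy+\psi(y)\quad(i\in V).$$
The *seeded* input adds $-2y$ to the loss of worker $1\in U$. All losses are convex and $b$-smooth, and clipping is inactive. The public score is $h(w)=|w-\frac12-\frac\alpha8|$.

Update (1) becomes
$$y_{t+1}^i=(W_ty_t)^i-\psi'(y_t^i)+c_t^i-4\sigma\xi_t^i,\tag{8}$$
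with an extra $+2$ for the seeded worker. Here
$$c_t^i=\begin{cases}\alpha\,(D_U-\#\{\text{neighbors of }i\text{ in }V\}),&i\in U,\\ \alpha\,(\#\{\text{neighbors of }i\text{ in }U\}-D_V),&i\in V.\end{cases}$$
We have $|c_t^i|\le1$ and $\sum_ic_t^i=0$. If everyone is at home, then $c_t=0$.

**Preliminary bounds.** Let $N=4\sigma\sum_{t<T}\bar\xi_t$. With probability $1-O(1/\ln m)$, we have $|N|\le m^{-1/2}$ and all $|\xi_t^i|,|\zeta_t^i|\le2\sqrt{\ln m}$. Fix such Gaussian values. The forests remain conditionally uniform.

For large $m$, each noise term in (8) has size at most $q/T$, and each dither term has size at most $\gamma$. By (8), $|y_t^i|\le5T$, so $\psi'(y)=b(y-q)_+\le\alpha/2$ on the relevant range. Since $b\le\alpha\le(W_t)_{ii}$, for any $r\ge0$ we have
$$y_t\ge-r\text{ on the star of }i\quad\Longrightarrow\quad(W_ty_t)^i-\psi'(y_t^i)\ge-r.\tag{9}$$

**The order of the reports.** Call a worker *calm* if $|y|\le\gamma$ and it is not the seeded worker. Call it *excited* if it belongs to $U$ and $y\ge\alpha/2$. The reports lie in these ranges:

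| | calm in $U$ | calm in $V$ | excited |
|---|---|---|---|
| $h_i=f_i$ | $\frac{\alpha^2}8\pm3\gamma$ | $\pm3\gamma$ | $\le-\frac{\alpha^2}8+\gamma$ |
| public | $\frac12-\frac\alpha8\pm2\gamma$ | $\frac12+\frac\alpha8\pm2\gamma$ | $\ge\frac12+\frac{3\alpha}8-\gamma$ |

In both cases, the home pool of $U$ takes calm workers of $U$ before calm workers of $V$, and these before excited workers.

Suppose at most $Q\le n$ workers are not calm at a ranking. Then every excited worker is away, since at least $|U|$ workers are calm. Moreover, at most $2Q$ workers are away. Indeed, either no calm worker of $U$ is away or no calm worker of $V$ is away, and the two groups have equally many workers away.

**The plain input.** Induction gives $|y_t^i|\le tq/T$. At each step everyone is calm and at home, and both $c_t$ and $\psi'$ vanish. Hence $\bar y_T=-N\ge-m^{-1/2}$.

**The seeded input.** Define the nondecreasing sequence
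$$R_t=\frac1m\sum_{r\le t}\sum_i(y_r^i-q)_+.$$
Averaging (8) gives $\bar y_T=-bR_{T-1}+2T/m-N$. Since $bq\gg m^{-1/2}$, the test $\bar y_T<-bq/2$ separates the inputs provided that $R_{T-1}>q$. We show that this holds with probability $1-O(1/\ln m)$.

Whenever $R_t\le q$, the mean of $(y_t^i)_+$ is at most $2q$, and $\bar y_t\ge-bq-q\ge-2q$. So the mean of $|y_t^i|$ is at most $6q$. At most $Q=6qm/\gamma+1$ workers are then not calm. The same bound held at the latest ranking, so at most $2Q$ workers are away.

At time 0 all displacements vanish, so everyone is at home for the first $k$ rounds. By (9), $y_t^i\ge-tq/T$ for $t\le k$, and $y_k^1\ge2-q$. Thus worker 1 is excited at time $k$.

Now consider a ranking time $t_0\ge k$ with $R_{t_0}\le q$ and $I\ge1$ excited workers. All of them are away. Call one of them *unlucky* if, in some round $t\in[t_0,t_0+k)$ with $R_t\le q$, its star contains another worker that is away or not calm. This has conditional probability at most $3Qk/n=O(kq)$. By Markov's inequality, at least $3I/4$ of them are lucky, except with probability $O(kq)$.

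Suppose also that $R_{t_0+k}\le q$. In each of these $k$ rounds, the neighbors of a lucky worker are at home, so they belong to $U$. The lucky worker therefore has $c_t^i=\alpha D_U\ge\alpha$. Each of its neighbors has exactly one neighbor in $U$, and so has $c_t^i=\alpha$. By (9) and induction over the rounds, the lucky worker and its current neighbors end each round with
$$y\ge\alpha-\gamma-q/T\ge\alpha/2.$$
Different lucky workers lie in different stars. So at least $2\cdot3I/4=3I/2$ workers are excited at time $t_0+k$.

The failure probabilities sum to $O(Tq)=O(1/\ln m)$. Outside these failures, $R_{T-1}\le q$ would give at least $(3/2)^{\lceil3\ln m\rceil-2}>m$ excited workers at time $T-k$. This is impossible. ∎

### D Proof of Proposition 3

The first ranking exchanges two workers, and gossip carries a faint trace of this to many others. The second ranking turns that trace into many role changes. These changes move the average, because leaders carry more noise than followers.

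Write $w=M(u,v,z)$, with $u,v\in\mathbb R$ and $z\in\mathbb R^{d-2}$. Split the workers into groups $A$ and $B$ of sizes $pn$ and $n$. Start with $v=0$ and $z=0$ everywhere, with $u_0=1/p$ on $A$ and $u_0=-1$ on $B$.

**Step 1: high dimension.** Put $P_t=W_{t-1}\cdots W_0$, and define
$$\Sigma_0=0,\qquad \Sigma_{t+1}=W_t\Sigma_tW_t+I.$$
With probability $1-O(1/m)$, for all $i$ and $t\le T$,
$$|u_t^i-(P_tu_0)^i|,\quad |v_t^i|,\quad \bigl|\|z_t^i\|^2-\Sigma_t^{ii}\bigr|\ \le\ \alpha^k/10=o(1).\tag{10}$$

To see this, note that in units of $M$ a gradient step has length at most $1/(\sigma\sqrt d)$, and a noise step is $-\xi_t^i/\sqrt d$. By Gaussian concentration, the first two coordinates of all $mT$ noise steps are $O(\sqrt{\ln m/d})$. The Gram matrix of their $z$-parts differs from the identity by the same order in each entry.

Each model equals its mixed initial value plus a combination of steps, with nonnegative weights of total at most $T$. The errors in (10) are therefore $O\bigl(T^2(\sqrt{\ln m}+1/\sigma)/\sqrt d\bigr)$, simultaneously for all sequences of forests. Since $\alpha^k=m^{-\Theta(1)}$, a polynomial dimension suffices. We assume (10) from now on.

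**Step 2: leaders carry more noise.** Suppose the pools stay as chosen at time 0. The entries of $\Sigma_t$ are nonnegative, and its rows sum to $t$. Dropping off-diagonal terms shows that $\Sigma_t^{ii}$ is at least $V_L(t)$ for leaders and $V_F(t)$ for followers. Here $V_L(0)=V_F(0)=0$ and
$$V_L(t+1)=(1-\alpha)^2V_L(t)+\alpha^2V_F(t)+1,$$
$$V_F(t+1)=(1-p\alpha)^2V_F(t)+p\alpha^2V_L(t)+1.$$
This recursion is a monotone contraction, so the sequences increase to limits $V_L,V_F$. Subtracting the fixed-point equations gives
$$\bigl(2+(p-1)\alpha\bigr)V_L=\bigl(2p-(p^2-1)\alpha\bigr)V_F.$$
The right coefficient exceeds the left by $(p-1)(2-(p+2)\alpha)>0$. Hence $V_L>V_F$, and
$$V^+:=\bigl((1-\alpha)^2+\alpha^2\bigr)V_F+1=V_L-(1-\alpha)^2(V_L-V_F)>V_F.$$
Put $V^\circ=(V_F+V^+)/2$.

Let $X_t$ be the total excess of the diagonal of $\Sigma_t$ over these lower bounds. Then
$$X_{t+1}\le X_t+\sum_{i\ne j}(W_t^2)_{ij}\Sigma_t^{ij}.$$
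The entry $(W_t^2)_{ij}$ is at most 1 and vanishes unless $i$ and $j$ share a star. So the sum has expectation at most $tm/n$, and $\mathbb EX_t\le(p+1)t^2$.

Call $(i,t)$ *exceptional* if $i$ is a follower, $t\le T$ and $\Sigma_t^{ii}>(V_F+V^\circ)/2$. The expected number of such pairs is $O(T^3)$. With probability $1-O(1/\ln m)$, there are at most $\ln^4m$ of them. This bound applies to the actual run for as long as its pools are unchanged.

**Step 3: the inputs.** Let $\lambda=1-(p+1)\alpha\in[0,1)$. The vector equal to $1/p$ on leaders and $-1$ on followers is an eigenvector of $W_t$ with eigenvalue $\lambda$, whichever forest is drawn.

Put $\theta=-\lambda^k/p+\alpha^k/2$. Define $\chi(0)=0$ and $\chi'(x)=\min\{x_+,1\}$. The plain input is $f_i=(CM/\ln^4m)\,\phi_i$, where
$$\phi_i=\begin{cases}-u,&i\in A,\\ \theta+\chi\bigl(\sqrt{1+\|z\|^2}+v-\sqrt{1+V^\circ}\bigr),&i\in B.\end{cases}$$
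The seeded input adds 2 to $\phi_1$, for a worker $1\in A$. Each $\phi_i$ is convex, $\sqrt2$-Lipschitz and 3-smooth, so the losses have the stated properties.

Let $S=\sum_{t<T}\sum_i\partial_v\phi_i(u_t^i,v_t^i,z_t^i)$. Each summand lies in $[0,1]$. By (2), the second coordinate of $\bar w_T$ is
$$-\eta C\Bigl(\frac{S}{m\ln^4m}+N\Bigr),\qquad N\sim\mathcal N(0,\sigma^2T/m).\tag{11}$$

**Step 4: the plain input.** At time 0, the workers of $A$ have $\phi_i=-1/p<\theta$, so they are the leaders. At time $k$, (10) gives them $\phi_i\le-\lambda^k/p+\alpha^k/10<\theta$. So the pools never change before time $T$. By (10), only exceptional pairs contribute to $S$. Hence $S\le\ln^4m$ with probability $1-O(1/\ln m)$.

**Step 5: the seeded trace spreads.** At time 0, worker 1 becomes a follower and displaces one worker $j\in B$. Let $u'$ be $u_0$ with entries 1 and $j$ exchanged. This is the eigenvector for the new pools, so
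$$(P_ku_0)^i=\lambda^k(u')^i+(1+1/p)\bigl((P_k)_{i1}-(P_k)_{ij}\bigr).$$
Call $i$ *marked* at time $t$ if $(P_t)_{ij}>0=(P_t)_{i1}$. Positive entries of $P_k$ are at least $\alpha^k$. By (10), every marked worker of $A$ has $\phi_i>\theta$ at time $k$.

Let the column vector $J_t$ count marked leaders and marked followers, using the pools of time 0. Put
$$D=\begin{pmatrix}1&p\\1&1\end{pmatrix},\qquad \varrho=1+\sqrt p.$$
In one round a leader reaches one follower, and a follower reaches $p$ leaders. So $J_t\le D^t(1,0)^\top$ coordinatewise, and only $O(\varrho^t)$ workers have been reached from 1 or $j$.

With conditional probability $1-O(\varrho^t/m)$, a given marked worker shares its star with no other reached worker. It then stays marked and marks its neighbors. Therefore
$$\mathbb EJ_{t+1}\ge\bigl(1-O(\varrho^t/m)\bigr)D\,\mathbb EJ_t,$$
and, since $\varrho^k\le m/\ln m$,
$$\mathbb EJ_k\ge\bigl(1-O(1/\ln m)\bigr)D^k(1,0)^\top.$$
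The first coordinate of $D^k(1,0)^\top$ is $\frac12\bigl(\varrho^k+(1-\sqrt p)^k\bigr)=\Theta(m/\ln m)$. Apply Markov's inequality to the nonnegative shortfall from this value. With probability $1-O(1/\ln m)$, there are $\Omega(m/\ln m)$ marked leaders. All of them, except possibly $j$, belong to $A$.

**Step 6: the second ranking.** By Step 2, all but $\ln^4m+1$ workers of $B$ have $\phi_i=\theta$ at time $k$. If one of these is chosen as a follower, then so is every marked worker of $A$. Otherwise all of these become leaders. In either case, $\Omega(m/\ln m)$ workers of $B$ are leaders in round $k$.

Every diagonal entry of $\Sigma_k$ is at least $V_F-o(1)$. Each of these leaders therefore has $\Sigma_{k+1}^{ii}\ge V^+-o(1)$. Since $V^+>V^\circ$, (10) shows that each contributes at least a positive constant to $S$ at time $k+1=T-1$. Hence $S=\Omega(m/\ln m)$.

The term $S/(m\ln^4m)$ in (11) is thus at most $1/m$ for the plain input and $\Omega(\ln^{-5}m)$ for the seeded input. The variance of $N$ is $O(\ln^{-11}m)$. By Chebyshev's inequality, a threshold midway between these bounds identifies either input with error probability $O(1/\ln m)$. ∎

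### E Proof of Proposition 4

Let $D_t=\frac1m\sum_i\mathbb E\|x_t^i\|^2$. By (6), Lemma 2(a) and Young's inequality,
$$D_{t+1}\le\Bigl(1+\frac\alpha2\Bigr)(1-\alpha)D_t+\Bigl(1+\frac2\alpha\Bigr)\eta^2C^2+\eta^2\sigma^2C^2d\le\Bigl(1-\frac\alpha2\Bigr)D_t+\frac{3\Gamma^2}\alpha.$$
Since $D_0\le4\Gamma^2$, we get $D_t\le6\Gamma^2/\alpha^2$ for all $t$.

Clipping is inactive, so $\mathbb E\|\bar g_t-\nabla F(\bar w_t)\|^2\le L^2D_t$. Smoothness, (2) and $\eta L\le1$ now give
$$\mathbb EF(\bar w_{t+1})\le\mathbb EF(\bar w_t)-\frac\eta2\mathbb E\|\nabla F(\bar w_t)\|^2+\frac\eta2L^2D_t+\frac{L\eta^2\sigma^2C^2d}{2m}.$$
Sum over $t<T$ and divide by $\eta T/2$. ∎
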